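\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{When to arrive at a queue with earliness, tardiness and waiting costs: a short proof of existence and uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A Poisson number of customers choose their arrival times at a single-server queue, and each pays linear costs for earliness, tardiness and waiting. The main theorem of Sherzer and Kerner says that this game has a unique symmetric Nash equilibrium and describes its density. We give a short, self-contained proof. Uniqueness follows by comparing two strategies at one point, where the difference of their distribution functions is largest. Existence and the properties of the density follow from one contraction. One clause of the original statement, that arrivals always continue after time zero, is false for small populations. We prove the rest for all parameters, and give a necessary and sufficient condition for that clause, which holds for all large populations.
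\end{abstract}

\section{Introduction}

Commuters who would all like to travel at eight o'clock face a familiar choice. They can leave uncomfortably early, arrive late, or queue with everybody else. Sherzer and Kerner~\cite{SK} modelled this as a game among a Poisson number of customers who share one exponential server and one preferred time, time $0$. Their main result \cite[Theorem~1]{SK} concerns a server that is always open. It states that the symmetric equilibrium is unique and has a positive density on an interval $(-T_{e_1},T_{e_2})$, with $T_{e_1},T_{e_2}>0$. The density is continuous there except at $0$, and solves a given system of equations.

In this paper we prove the result from two observations. First, suppose that $F$ and $G$ are arrival distributions and that $F-G$ is maximal at $t$. Then every interval ending at $t$ has at least as much mass under $F$ as under $G$, so arriving at $t$ costs at least as much under $F$. Such a $t$ can be found in the support of $F$, and uniqueness follows at once. Second, the arrival rate that keeps the cost from falling is a Lipschitz function of the earlier rates. A contraction therefore produces an equilibrium, and its shape can be read from the fixed-point equation.

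The statement needs one correction. If the mean population is small, nobody arrives after time $0$. Then $T_{e_2}=0$, and the terminal condition of~\cite{SK} fails. We prove that $T_{e_2}>0$ exactly when the probability of an empty system at time $0$ is below an explicit constant. In that case we obtain every assertion of the original theorem.

Section~\ref{sec:lit} compares the proof with earlier ones. Section~\ref{sec:model} sets up the model, Section~\ref{sec:main} states and proves the theorem, and Section~\ref{sec:conc} concludes.

\section{Motivation and literature review}\label{sec:lit}

We first explain which steps the new proof removes, and then where its ingredients come from.

\subsection{Motivation}

The argument in~\cite{SK} starts from an unknown equilibrium and works out its structure. It excludes atoms, and then gaps, with the gaps after time $0$ referred to Haviv~\cite{Haviv}. It differentiates the cost to get an infinite system of differential equations, and takes a terminal condition from \cite[Lemma~2.2]{Haviv}. Uniqueness then has two cases. Equilibria with the same first arrival time agree because the system has a unique solution, and different first arrival times are excluded by a coupling. The existence of a density, the unique solvability of the system, and the existence of a starting time that gives total mass one are used without proof.

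Our uniqueness argument needs only the absence of atoms and one coupling. It involves no density, no gap analysis, no differential equation and no terminal condition. As a result, regularity never has to be proved for an unknown equilibrium. It is enough to construct one equilibrium that has it.

\subsection{Literature review}

Glazer and Hassin~\cite{GH} introduced the arrival game for a stochastic queue, with waiting costs only. Haviv~\cite{Haviv} treated tardiness costs for a Poisson population. Juneja and Shimkin~\cite{JS} proved existence and uniqueness with waiting and tardiness costs, characterized the equilibrium by differential equations, and also excluded asymmetric equilibria. Breinbjerg~\cite{Breinbjerg} allowed general service times and nonlinear utilities. In these models service starts at a fixed opening time and there is no separate earliness cost. Haviv and Ravner~\cite{HR} survey the area. From this literature we take the usual argument against atoms, the view of the equilibrium condition as a functional equation for the arrival rate, and the device of adjusting the first arrival time until the total mass is right.

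The closest predecessor of our comparison lemma is \cite[Lemma~4]{SK}, which couples two queues at the first time their arrival distributions meet. Our change is to use a maximum of the difference, chosen in the support, and to make the inequality strict when that maximum is positive. This covers both cases of uniqueness together. Looking at the maximum of a difference is a standard step in comparison principles for Hamilton--Jacobi equations~\cite{CL}.

Deterministic versions of the problem go back to Vickrey~\cite{Vickrey}; see Daganzo~\cite{Daganzo} for uniqueness. Bressan and Han~\cite{BH} proved existence and uniqueness for a conservation-law model of traffic, which is studied further in~\cite{BHM}. There the monotonicity of the Lax formula plays the part that Reich's workload formula~\cite{Reich} plays here. The exponentially weighted norm in our contraction is Bielecki's device~\cite{Bielecki}.

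\section{The model}\label{sec:model}

A single server is available at all times and serves in order of arrival, with ties broken uniformly at random. Service times are independent and exponential with rate $\mu$. We write $X$ for a service time that is independent of everything else. The number of customers is Poisson with mean $\lambda>0$. A customer who arrives at $t$ and enters service at $s\ge t$ pays
\[
\beta_1t^-+\alpha(s-t)+\beta_2s^+=\beta_1t^--\alpha t+\psi(s),
\qquad \psi(s)=\alpha s+\beta_2s^+,
\]
where $\alpha,\beta_1,\beta_2>0$ and $x^\pm=\max(\pm x,0)$. The function $\psi$ is strictly increasing. Put $\theta=\alpha/(\alpha+\beta_2)$.

A strategy is a distribution function $F$ on $\mathbb{R}$. If everyone uses $F$, a tagged customer sees the others arrive as a Poisson process with mean function $\lambda F$. Let $N(t)$ be the number of them present at time $t$, let $V(t)$ be their remaining work, and set
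\[
S(t)=t+V(t),\qquad w(t)=\E V(t),\qquad p_k(t)=\Prob(N(t)=k).
\]
Write $C(t)$, or $C_F(t)$, for the expected cost of arriving at $t$. If $t$ is not an atom of $F$, the tagged customer enters service at $S(t)$, so
\begin{equation}\label{eq:cost}
C(t)=\beta_1t^--\alpha t+\E\psi(S(t))\ \ge\ \beta_1t^-+\beta_2t^+.
\end{equation}
We call $F$ a (symmetric) \emph{equilibrium} if $F$-almost every $t$ minimizes $C_F$, and we denote the minimum by $c_F$. No regularity of $F$ is assumed.

Two more functions will be used:
\[
h(t)=\E\big[\psi(S(t)+X)-\psi(S(t))\big],\qquad
g(t)=\begin{cases}\beta_1+\alpha(1-p_0(t)),&t<0,\\ (\alpha+\beta_2)(\theta-p_0(t)),&t\ge0.\end{cases}
\]
Thus $h$ is the cost of having one more customer ahead, and $g$ will be the rate at which the cost falls when nobody arrives. Averaging over $X$ first shows that $h(t)$ is the expectation of a fixed continuous function of $S(t)$ with values in $[\alpha/\mu,(\alpha+\beta_2)/\mu]$.

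These definitions make sense for any Poisson arrival stream with a finite mean function. If the mean function is continuous, a given $t$ is almost surely not an arrival epoch. Nor is it a departure epoch, since each of those is an arrival time plus a sum of service times. By dominated convergence, $p_k$, $w$, $h$ and $C$ are then continuous.

\begin{lem}\label{lem:slope}
Suppose that arrivals are Poisson with a bounded measurable rate $r$, where $\int_{-\infty}^tr<\infty$ for all $t$. Then $C$ and $w$ are locally absolutely continuous, and almost everywhere
\begin{equation}\label{eq:slope}
C'=rh-g,\qquad w'=r/\mu-(1-p_0).
\end{equation}
\end{lem}

\begin{proof}
At an arrival, $S$ jumps by a new service time. Between arrivals, $S(u)=u$ while the system is empty, and $S$ is constant while it is busy. Let $\varphi$ be $\psi$ or the identity. Adding up the changes of $\varphi(S)$ and taking expectations gives
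\begin{multline*}
\E\varphi(S(t))-\E\varphi(S(s))\\
=\int_s^t\Big(\varphi'(u)p_0(u)+r(u)\,\E\big[\varphi(S(u)+X)-\varphi(S(u))\big]\Big)\,du.
\end{multline*}
For the jumps we used the Mecke formula for Poisson processes \cite[Theorem~4.1]{LP}: if $H\ge0$ and the arrival at $u$ brings work $X_u$, then the sum of $H(S(u-),X_u)$ over the arrivals in $(s,t]$ has mean $\int_s^tr(u)\,\E H(S(u),X)\,du$. The two choices of $\varphi$ give the two identities.
\end{proof}

\section{The case without opening and closing time constraints}\label{sec:main}

We first list the equilibrium equations, numbered as in~\cite{SK}. They concern a density $f$ on $[-T_{e_1},T_{e_2}]$. At $-T_{e_1}$, $0$ and $T_{e_2}$, derivatives are one-sided and $f$ is read as the matching one-sided limit.
\begin{align}
&\int_{-T_{e_1}}^{T_{e_2}}f(t)\,dt=1,\label{eq:mass}\\
&{-\beta_1}+\alpha w'(t)+\beta_2\big(\E[S(t)^+]\big)'=0,&&-T_{e_1}\le t<0,\label{eq:left}\\
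&(\alpha+\beta_2)w'(t)+\beta_2=0,&&0<t\le T_{e_2},\label{eq:right}\\
&w'(t)=\lambda f(t)/\mu-(1-p_0(t)),&&0\le t\le T_{e_2},\label{eq:w}\\
&f(t)=(\mu/\lambda)(\theta-p_0(t)),&&0\le t\le T_{e_2},\label{eq:f}\\
&p_0'=\mu p_1-\lambda fp_0,&&-T_{e_1}\le t\le T_{e_2},\label{eq:p0}\\
&p_k'=\lambda fp_{k-1}-(\mu+\lambda f)p_k+\mu p_{k+1}\ \ (k\ge1),&&-T_{e_1}\le t\le T_{e_2},\label{eq:pk}\\
&f(T_{e_2})=0,\qquad p_0(T_{e_2})=\theta.\label{eq:end}
\end{align}

\begin{thm}\label{thm:main}
There is exactly one symmetric equilibrium. Its support is a bounded interval $[-T_{e_1},T_{e_2}]$, where
\[
T_{e_1}>0,\qquad T_{e_2}=\min\{t\ge0:\ p_0(t)\ge\theta\},
\]
and its cost is $\beta_1T_{e_1}$. It has a density $f$, with $\lambda f=g/h>0$ on $[-T_{e_1},T_{e_2})$. The density jumps up at $-T_{e_1}$, jumps down at $0$, and is continuous elsewhere. Eqs.~\eqref{eq:mass}, \eqref{eq:left}, \eqref{eq:p0} and~\eqref{eq:pk} always hold. Moreover, $T_{e_2}>0$ if and only if $p_0(0)<\theta$, and then all of \eqref{eq:mass}--\eqref{eq:end} hold.
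\end{thm}

The proof uses one lemma for uniqueness and one for existence.

\begin{lem}\label{lem:compare}
Let $F$ and $G$ be continuous strategies with bounded supports, and let $t$ maximize $F-G$. Then $C_F(t)\ge C_G(t)$. The inequality is strict if $F(t)>G(t)$.
\end{lem}

\begin{proof}
Let $W[s,t]$ be the work arriving in $[s,t]$. Then $S(t)\ge s+W[s,t]$ for all $s\le t$. Equality holds when $s$ is the start of the current busy period, or when $s=t$ if the system is empty. This is Reich's formula, $S(t)=\sup_{s\le t}\{s+W[s,t]\}$.

Let $J$ be a compound Poisson process with rate $1$ and jumps distributed as $X$. Reading the arrivals backwards from $t$ shows that, under $F$, the variable $S(t)$ has the law of
\begin{equation}\label{eq:reich}
S_F=\sup_{s\le t}\big\{s+J\big(\lambda F(t)-\lambda F(s)\big)\big\}.
\end{equation}
Define $S_G$ with the same $J$. By the choice of $t$, we have $F(t)-F(s)\ge G(t)-G(s)$ for every $s$, so $S_F\ge S_G$.

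If $F(t)>G(t)$, fix $s_0<t$ with $F(s_0)=0$. With positive probability $J(\lambda G(t))=0$ and $J(\lambda F(t))>t-s_0$, and on this event $S_F>t=S_G$. Since $\psi$ is strictly increasing, both claims follow from~\eqref{eq:cost}.
\end{proof}

\begin{lem}\label{lem:rate}
For each $a\ge0$ there is a bounded arrival rate $r_a$ whose queue has the following properties, where $b=\inf\{t\ge0:p_0(t)\ge\theta\}$.
\begin{enumerate}
\item[(i)] $C\ge\beta_1a$ everywhere, with equality on $[-a,b]$, and $b\le\beta_1a/\beta_2$.
\item[(ii)] $r_a=g/h>0$ on $[-a,b)$, and $r_a=0$ elsewhere.
\end{enumerate}
The total mass $M(a)=\int r_a$ is continuous in $a$.
\end{lem}

\begin{proof}
For a rate $r$ as in Lemma~\ref{lem:slope}, compute $g$ and $h$ from its queue and put
\[
\Phi_ar=\mathbf{1}_{[-a,\infty)}\,g^+/h.
\]
This function takes values in $[0,K]$, where $K=\mu(\alpha+\beta_1)/\alpha$.

Couple the queues with rates $r$ and $\tilde r$ by letting them share a stream of customers of rate $\min(r,\tilde r)$. They agree up to time $t$ except with probability at most $\varepsilon(t)=\int_{-\infty}^t|r-\tilde r|$. So their values of $g(t)$ differ by at most $(\alpha+\beta_2)\varepsilon(t)$, and their values of $h(t)$ by at most $\beta_2\varepsilon(t)/\mu$. As $h\ge\alpha/\mu$,
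\[
|\Phi_ar(t)-\Phi_a\tilde r(t)|\le L\int_{-\infty}^t|r-\tilde r|,
\qquad L=\frac{\mu(\alpha+\beta_2)+K\beta_2}{\alpha}.
\]
Set $\|r\|=\int|r(t)|e^{-2Lt}dt$. The measurable $r:\mathbb{R}\to[0,K]$ with $\|r\|<\infty$, identified almost everywhere, satisfy the hypothesis of Lemma~\ref{lem:slope}. They form a complete metric space, which $\Phi_a$ maps into itself. Multiplying the last display by $e^{-2Lt}$ and integrating gives $\|\Phi_ar-\Phi_a\tilde r\|\le\frac12\|r-\tilde r\|$. Hence $\Phi_a$ has a unique fixed point $r_a$. We take the version for which $r_a=\Phi_ar_a$ at every point.

(i) The system is empty up to time $-a$, so $C(t)=-\beta_1t$ for $t\le-a$. After $-a$, Eq.~\eqref{eq:slope} gives $C'=g^+-g\ge0$. This derivative vanishes on $(-a,b)$, because $g>0$ on $[-a,b)$. Finally, $C(t)\ge\beta_2t$ gives the bound on $b$.

(ii) It remains to show that $r_a$ vanishes on $[b,\infty)$. Let $\hat r=r_a\mathbf{1}_{(-\infty,b)}$. The queue is unchanged up to time $b$, so $\Phi_a\hat r=\hat r$ before $b$. From $b$ on there are no arrivals under $\hat r$, so $p_0(t)\ge p_0(b)\ge\theta$ and $\Phi_a\hat r(t)=0$. Thus $\hat r$ is also a fixed point, and $\hat r=r_a$.

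For continuity, the triangle inequality gives
\[
\|r_a-r_{a'}\|\le\tfrac12\|r_a-r_{a'}\|+K\Big|\int_{-a}^{-a'}e^{-2Lt}dt\Big|,
\]
so $a\mapsto r_a$ is continuous in norm. If $a,a'\le A$, both rates vanish after $\beta_1A/\beta_2$, and so $|M(a)-M(a')|\le e^{2L\beta_1A/\beta_2}\|r_a-r_{a'}\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Uniqueness.} An equilibrium $F$ has no atoms. Indeed, a customer arriving at an atom $t$ waits for the earlier work $V(t-)$ and, with positive probability, also for others who arrive at $t$. As $s\uparrow t$ through non-atoms, $C_F(s)$ tends to the cost with waiting time $V(t-)$ alone, so $t$ is not optimal. Hence $C_F$ is continuous and equals $c_F$ on the whole support of $F$. By~\eqref{eq:cost}, that support is bounded.

Let $F$ and $G$ be equilibria, and let $m=\max(F-G)\ge0$. This maximum is attained at a point $t$ in the support of $F$. If $m>0$, take the leftmost maximizer, which lies in the support because $F-G$ is nonincreasing on any interval where $F$ is constant. If $m=0$, take the right end of the support, where $F-G=1-G\ge0$. By Lemma~\ref{lem:compare},
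\[
c_F=C_F(t)\ge C_G(t)\ge c_G,
\]
and the first inequality is strict if $m>0$. Exchanging $F$ and $G$ gives $c_G\ge c_F$. Therefore $m=0$, that is, $F\le G$. By symmetry, $F=G$.

\emph{Existence.} In Lemma~\ref{lem:rate} we have $M(0)=0$. Also $M(a)\to\infty$ as $a\to\infty$, since $r_a\ge\mu\beta_1/(\alpha+\beta_2)$ on $[-a,0)$. So $M(a)=\lambda$ for some $a>0$. By (i) and (ii), $f=r_a/\lambda$ is the density of an equilibrium, with $T_{e_1}=a$, $T_{e_2}=b$ and cost $\beta_1a$.

\emph{Properties.} Since $p_0$ is continuous, $b>0$ exactly when $p_0(0)<\theta$. In that case $p_0(b)=\theta$ and $f(b-)=f(b)=0$, which is~\eqref{eq:end}. The function $h$ is continuous and positive, and $g$ is continuous except for a downward jump of size $\beta_1+\beta_2p_0(0)$ at $0$. With (ii) and $g(0-)>0$, this gives the continuity and the jumps of $f$.

The right-hand sides in~\eqref{eq:slope} are therefore piecewise continuous, so those identities hold pointwise, one-sidedly at the break points. The second of them is~\eqref{eq:w}. Eqs.~\eqref{eq:left} and~\eqref{eq:right} say that $C'=0$ on the support, and \eqref{eq:mass} says that $M(a)=\lambda$. For $t\ge0$ we have $h=(\alpha+\beta_2)/\mu$, which gives~\eqref{eq:f}. Finally, \eqref{eq:p0} and~\eqref{eq:pk} are the forward equations of the birth-and-death process $N$, whose rates $\lambda f$ and $\mu$ are bounded and piecewise continuous.
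\end{proof}

\begin{remark}\label{rem:general}
The exponential distribution was used only for \eqref{eq:p0} and~\eqref{eq:pk}. The rest of the theorem holds, with the same proof, for any independent and identically distributed positive service times with mean $1/\mu$.
\end{remark}

The proof of the theorem is complete. We add that both cases in it occur, so the correction to \cite[Theorem~1]{SK} cannot be avoided.

\begin{prop}\label{prop:regimes}
If $\lambda<\log(1+\beta_2/\alpha)$, then $T_{e_2}=0$ and \eqref{eq:end} fails. If $\lambda>8(\alpha+\beta_1+\beta_2)^2/(\theta\beta_1^2)$, then $T_{e_2}>0$.
\end{prop}

\begin{proof}
With probability $e^{-\lambda}$ there are no other customers. In the first case, therefore, $p_0(t)\ge e^{-\lambda}>\theta$ for every $t$ and under every strategy. This proves the first claim.

For the second, suppose that $T_{e_2}=0$. Then $(\alpha+\beta_2)w(0)=C(0)=\beta_1T_{e_1}$. All the work arrives by time $0$, and at most $T_{e_1}$ of it is served by then, so $w(0)\ge\lambda/\mu-T_{e_1}$. Together these give
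\[
w(0)\ge\frac{\beta_1\lambda}{\mu(\alpha+\beta_1+\beta_2)}.
\]
Replacing $J(u)$ by $u/\mu$ in~\eqref{eq:reich}, with $t=0$, yields a constant and changes the value by at most $\sup_{u\le\lambda}|J(u)-u/\mu|$. Doob's $L^2$ maximal inequality then gives $\operatorname{Var}V(0)\le4\operatorname{Var}J(\lambda)=8\lambda/\mu^2$. By Chebyshev's inequality,
\[
\theta\le p_0(0)\le\frac{\operatorname{Var}V(0)}{w(0)^2}\le\frac{8(\alpha+\beta_1+\beta_2)^2}{\beta_1^2\lambda},
\]
which contradicts the assumption on $\lambda$.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have proved existence, uniqueness and the stated form of the symmetric equilibrium in the unconstrained model of Sherzer and Kerner. Uniqueness rests on a comparison of costs at a single point, and the remaining assertions come from the fixed-point equation $r=\mathbf{1}_{[-a,\infty)}g^+/h$. Neither step needs exponential service times. The clause $T_{e_2}>0$, with its terminal condition, is true for large populations and false for small ones.

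The bounds in Proposition~\ref{prop:regimes} are not meant to be sharp, and we have not shown that a single threshold in $\lambda$ separates the two cases. As in the original theorem, uniqueness is among symmetric equilibria. The constrained and fluid models of~\cite{SK} are not treated here.

\end{document}
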